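# Encoder Capacity Is the Effective Width of a Trained Randomized Layer

Claude

*Autonomous unpublished manuscript*

**Abstract.** A central hypothesis in representation learning is that an encoder generalizes when its outputs say little about which sample produced them. Known guarantees for trained encoders also pay for the size of the alphabets or the complexity of the whole encoder. This paper shows that a layer of conditionally independent randomized units pays only for the complexity of one unit. Let $d$ be the VC dimension of a unit and $\mathcal C_e$ the *encoder capacity* of Vera, Piantanida and Rey Vega. For a fixed label set, we prove that the generalization gap is at most $\sqrt{d\,e^{\mathcal C_e}/n}$ up to a power of $\log n$, simultaneously for all widths, weights and decoders. A lower bound matches up to that power. The conjectured input compression bound $\sqrt{2^{I}/n}$ thus holds for such trained encoders after two corrections, both necessary. We also show that Shannon mutual information guarantees a vanishing gap when it is $o(\log(n/d))$ and $n/d$ grows polynomially, and that this order is optimal.

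## I. Introduction

Wide neural networks can fit arbitrary labels [1], so their size does not explain why they generalize. The Information Bottleneck method [2] proposes to measure complexity by the information that a representation $U$ retains about the input $X$. Randomized encoders, such as Boltzmann machines, Dropout layers [3] and variational classifiers, limit this information through noise. The proposal is attractive because information can stay bounded while the number of units grows. It becomes a learning guarantee only if it survives when the encoder is fitted to the data.

### A. Focus and Related Work

Building on [4], Vera, Piantanida and Rey Vega [5] bounded the generalization gap through the *information complexity* $\mathcal I(\hat P_X;Q_{U|X})$. They also introduced the encoder capacity, which counts the samples that can be told apart from their representations, and argued that encoders of small capacity should generalize. Their constants contain $1/\min_xP_X(x)$ and $|\mathcal U|$, which is $2^m$ for $m$ binary units. The sequel [6] allows continuous inputs and uses a cover of the whole parametric class. We ask: *does encoder capacity control the gap of a trained encoder, with no restriction on its width, its weights or its decoder?*

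Shwartz-Ziv, Painsky and Tishby [7] proposed a bound of order $\sqrt{2^{I(X;U)}/n}$, with information in bits. Hafez-Kolahi et al. [8] showed that Shannon entropy does not give this rate even for fixed features, and that compression gives no guarantee for unrestricted learned features. Later bounds add the information between the sample and the trained encoder [9], or use a description length of the latent variables [10] or of the parameters [11]. Other analyses of noise use contraction coefficients [12] or covering numbers that grow with the width [13]. Encoder capacity coincides with the maximal leakage [14] from $X$ to $U$. The leakage bounds of [15] concern a different channel, from the training set to the hypothesis.

### B. Contributions

- **Theorem 1** bounds the gap by $\sqrt{d\,e^{\mathcal C_e}/n}$, up to logarithms, uniformly over encoders with conditionally independent units and over all decoders. It therefore applies to every training algorithm.
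- **Theorem 2** gives a width-free bound in terms of the Shannon information complexity.
- **Proposition 1** shows that Theorem 1 is tight up to logarithms, that Shannon information cannot replace capacity in it, and that the threshold in Theorem 2 has the right order.

For deterministic units, Theorem 1 is a counting argument: $k$ distinct codewords are separated by $k-1$ units. A randomized layer can instead spread a bounded capacity over arbitrarily many weak units. Our main step shows that, after localization and smoothing, about $K$ modified units reproduce its predictions with mean squared error about $e^{\mathcal C_e}/K$.

The proof adapts several known ideas. Lemma 1 uses region growing [16]. The monotonicity in Lemma 4 is an elementary Bernoulli counterpart of Mourtada's comparison theorem [17]. Trading many weak observations for a few strong ones occurs in noisy query complexity [18], and Lemma 5 uses the tensorization and $\chi^2$ form of the less-noisy order [19], [20]. The lower bound uses disjoint activation regions, as in [21].

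Section II gives the definitions, Section III the results and Section IV some applications. Theorem 1 is proved in Section V, and Section VI concludes. The other proofs are in the Appendices.

### Notation and conventions

Logarithms are natural, $\Lambda=\log(en)$, and $C$ denotes absolute constants. We write $a\lesssim b$ for $a\le C\Lambda^Cb$. Norms $\|\cdot\|_1$ and $\|\cdot\|_2$ are unnormalized, and $\|\cdot\|_F$ is the Frobenius norm. The signs $\sigma_j$ are independent and uniform. $\mathcal I(P;Q)$ is the mutual information across the channel $Q$ with input law $P$. Suprema are assumed measurable.

## II. Randomized Encoders and Statistical Learning

### A. Basic Definitions

The sample $\mathcal S_n=\{(x_j,y_j)\}_{j=1}^n$ is drawn i.i.d. from $P_{XY}$. The input space $\mathcal X$ is arbitrary and $\mathcal Y$ is finite.

**Definition 1 (Learning model).** Fix a family of *units* $f:\mathcal X\to[0,1]$ whose level sets $\{x:f(x)>t\}$, over all $f$ and $t$, form a class of VC dimension at most $d$, where $d\ge1$. The class $\mathcal F_E$ consists of all encoders
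$$Q(u|x)=\prod_{i=1}^mf_i(x)^{u_i}(1-f_i(x))^{1-u_i},\qquad u\in\{0,1\}^m,$$
with any width $m$ and any units $f_1,\dots,f_m$.

**Definition 2 (Generalization gap).** For $Q\in\mathcal F_E$ and any $\ell:\{0,1\}^m\times\mathcal Y\to[0,1]$, put $\bar\ell(x,y)=\sum_uQ(u|x)\ell(u,y)$ and
$$\mathcal E_{\rm gap}(Q,\ell,\mathcal S_n)=\Big|\mathbb E\,\bar\ell(X,Y)-\frac1n\sum_j\bar\ell(x_j,y_j)\Big|.$$

The decoder is absorbed into $\ell$ and may be a network of any size. The choice $\ell=1-Q_{\hat Y|U}$ gives the misclassification probability. If $Q_{\hat Y|U}\ge\eta$, as assumed in [5], then $\ell=\log Q_{\hat Y|U}/\log\eta$ gives the normalized cross-entropy.

### B. Encoder Capacity

**Definition 3 (Encoder capacity [5]).** For $\mathcal A\subseteq\mathcal X$, let
$$\mathcal C_e(\mathcal A,Q)=\log\sum_u\sup_{x\in\mathcal A}Q(u|x).$$

We use its class-conditional form. If $\mathcal A_y$ is the set of inputs in $\mathcal S_n$ with label $y$, define
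$$\kappa(\mathcal S_n,Q)=\sum_{y:\,\mathcal A_y\ne\emptyset}e^{\mathcal C_e(\mathcal A_y,Q)},\qquad\bar\kappa_n(Q)=\mathbb E\,\kappa(\mathcal S_n',Q),$$
where $\mathcal S_n'$ is a fresh sample and $Q$ is held fixed. Thus $\kappa$ is the expected number of samples that maximum likelihood identifies from their representations and labels. Both quantities are at most $|\mathcal Y|e^{\mathcal C_e(\mathcal X,Q)}$.

## III. Capacity Bounds on the Generalization Gap

### A. The Capacity Bound

**Theorem 1 (Capacity bound).** For every $P_{XY}$ and $\delta\in(0,1)$, with probability at least $1-\delta$, every $Q\in\mathcal F_E$ and every $\ell$ satisfy
$$\mathcal E_{\rm gap}(Q,\ell,\mathcal S_n)\le C\Lambda^C\sqrt{\frac{d\,[\kappa(\mathcal S_n,Q)+\bar\kappa_n(Q)]}{n}}+\sqrt{\frac{2\log(1/\delta)}n}.$$

*Proof.* See Section V. ∎

Counting parameters would charge $md$ for the encoder and more for the decoder. Theorem 1 charges $d\,e^{\mathcal C_e}$ for both together.

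**Remark 1.** Unlabeled inputs suffice to bound $\bar\kappa_n$. Let $Z=e^{\mathcal C_e(\mathcal A',Q)}$ for a set $\mathcal A'$ of $n$ fresh inputs. Deleting one input lowers $Z$ by at most $1$, and these decrements sum to at most $Z$. Concentration of self-bounding functions [22, Theorem 6.12] gives $\bar\kappa_n\le|\mathcal Y|\,\mathbb EZ\le2|\mathcal Y|(Z+\log(1/\delta))$ with probability at least $1-\delta$.

### B. A Bound in Terms of Information Complexity

**Theorem 2 (Informational bound).** Let $n>d$ and
$$\lambda(Q)=\min\Big\{1,\frac{\mathcal I(\hat P_X;Q)+\mathcal I(P_X;Q)+\log(e|\mathcal Y|)}{\log(n/d)}\Big\},$$
where $\hat P_X$ is the empirical input law. With probability at least $1-\delta$, every $Q\in\mathcal F_E$ and every $\ell$ satisfy
$$\mathcal E_{\rm gap}(Q,\ell,\mathcal S_n)\le C\sqrt{\lambda(Q)\log\frac e{\lambda(Q)}}+C\Lambda^C\Big(\frac dn\Big)^{1/12}+\sqrt{\frac{2\log(1/\delta)}n}.$$

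*Proof.* See Appendix A. ∎

### C. Limits of These Bounds

**Proposition 1 (Lower bounds).** Consider linear threshold units.

(a) Let $s,q\ge1$ be integers and $\beta\in(0,1]$. There are a binary classification problem on a finite $\mathcal X\subset\mathbb R^{q+2}$, so that $d=q+3$ is valid, and a training rule such that $e^{\mathcal C_e(\mathcal X,Q)}\le s+1$,
$$\max\{\mathcal I(P_X;Q),\ \mathbb E\,\mathcal I(\hat P_X;Q)\}\le\log2+\beta\log s,\qquad\mathbb E\,\mathcal E_{\rm gap}\ge\frac{\beta}{2\sqrt{1+3\beta n/(sq)}}.$$

(b) In $\mathbb R^2$, for every $n$, a trained pair can have gap at least $1/2$ with $\kappa(\mathcal S_n,Q)=1$. Another can have gap at least $1/2$ with $\bar\kappa_n(Q)\le2$.

*Proof.* See Appendix B. ∎

With $\beta=1$, the gap in (a) is at least $\frac14\min\{1,\sqrt{sq/n}\}$. Hence the product $d\,e^{\mathcal C_e}$ in Theorem 1 is necessary.

With $s=\lceil n/q\rceil$, the gap is at least $\beta/4$. Constant $\beta$ shows that information of order $\log(n/d)$ permits a constant gap. Taking $\beta=1/\log(es)$ shows that bounded information permits a gap of order $1/\log(n/d)$. The bound proposed in [7] therefore needs both the factor $d$ and a stronger measure than Shannon's.

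Part (b) shows that neither capacity term in Theorem 1 can be dropped.

## IV. Encoder Capacity Case Studies

### A. Boltzmann Machines with Dropout

The restricted Boltzmann machine studied in [5] has units $f(x)=p_{\rm out}/(1+e^{-b-\langle w,x\rangle})$, with $x\in\mathbb R^{d_0}$. Their level sets are halfspaces, so both theorems hold with $d=d_0+1$. The width, the weights and a separate Dropout rate for each unit may all be learned. So may a separate monotone activation for each unit.

### B. Additive Gaussian Noise

**Corollary 1.** Both theorems hold for encoders $U_i=f_i(x)+Z_i$, where the $Z_i$ are independent standard normal variables and the real-valued $f_i$ satisfy the level-set condition of Definition 1. Sums over $u$ become integrals.

*Proof.* On a finite sample, replace unit $i$ by $M$ binary units with firing probability $\frac12+f_i(x_j)/(2\sqrt M)$. The level sets are unchanged. As $M\to\infty$, the likelihood ratios against fair bits converge jointly in law to the Gaussian likelihood ratios, with bounded second moments. The capacities of all subsets of the sample therefore converge, as do the $L_1$ norms of all signed sums of the laws $Q(\cdot|x_j)$. Estimates (1) and (10) below pass to the limit, with the budget increased by one, and Lemma 7 applies unchanged. ∎

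This includes noisy ReLU layers with unbounded weights.

### C. Random Labels

In [5], a surrogate of the information complexity was observed to react when labels were randomized. For the exact quantities we obtain a statement involving only the training inputs.

**Corollary 2.** Give $n$ fixed inputs, forming the set $\mathcal A_n$, independent uniform labels in $\{\pm1\}$. With probability at least $1-\delta$, every $Q\in\mathcal F_E$ and every decoder with training accuracy $\frac12+\gamma$ satisfy
$$\gamma\le C\Lambda^C\sqrt{d\,e^{\mathcal C_e(\mathcal A_n,Q)}/n}+\sqrt{\log(1/\delta)/(2n)}.$$

*Proof.* Apply (1) with all points in one class, the labels as signs, and $g(u)=Q_{\hat Y|U}(1|u)-Q_{\hat Y|U}(-1|u)$. The signed sum equals $2\gamma n$. Conclude with McDiarmid's inequality and a union bound over budgets $b\le n$. ∎

## V. Proof of Theorem 1

Fix a sample and put $B_y=\{j:y_j=y\}$. Let $\mathcal H$ consist of the subsets of $[n]$ cut out by level sets of units, together with their complements. Sauer's lemma gives $\log|\mathcal H|\lesssim d$.

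On the sample, an encoder is a matrix $(p_{ij})$ with one row per unit. Column $j$ defines $Q_j=\bigotimes_i{\rm Ber}(p_{ij})$, with expectation $\mathbb E_j$. Call the matrix *admissible* if every set $\{j:p_{ij}>t\}$ lies in $\mathcal H$. On a subset of columns, use the traces of $\mathcal H$. Applying a nondecreasing function to a row preserves admissibility.

Let $A\subseteq[n]$ contain each index independently with probability $\tau\in(0,1]$, and define
$$k(B)=\sum_u\max_{j\in B}Q_j(u),\qquad k(\emptyset)=0,\qquad k_\tau(B)=\tau^{-1}\mathbb E\,k(A\cap B).$$
For nonempty $B$ we have $1\le k(B)\le k_\tau(B)\le|B|$. The function $k_\tau$ is monotone and subadditive, and passing $U$ through a channel cannot increase it. Theorem 1 needs only $\tau=1$; general $\tau$ is used in Appendix A.

For a budget $b\ge1$, let
$$\Phi_\tau(b)=\mathbb E_\sigma\sup\Big|\sum_j\sigma_j\,\mathbb E_jg(U,y_j)\Big|,$$
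where the supremum is over $|g|\le1$ and admissible encoders with $\sum_yk_\tau(B_y)\le b$. An empty supremum is zero. By Lemma 7 in Appendix C, it suffices to prove
$$\Phi_1(b)\lesssim\sqrt{dnb}.\tag{1}$$
We may assume $0<p_{ij}<1$, by flipping each output bit with a probability tending to zero.

### A. Localization

Put $\vartheta_{ij}=\arcsin\sqrt{p_{ij}}$ and $\rho(j,l)^2=\sum_i(\vartheta_{ij}-\vartheta_{il})^2$. Then
$$\sum_u\min\{Q_j(u),Q_l(u)\}\le\prod_i\cos(\vartheta_{ij}-\vartheta_{il})\le e^{-\rho(j,l)^2/2}.\tag{2}$$

**Lemma 1 (Localization).** There are $1\le R\lesssim1$ and a family $\mathcal T$ of subsets of $[n]$, with $\log|\mathcal T|\lesssim d$, having the following property. For every admissible encoder, every $\tau$ and every nonempty $B\subseteq[n]$, successive splits by members of $\mathcal T$ partition $B$ into cells of $\rho$-diameter at most $R$, and
$$\sum_{\text{cells }B'}k_\tau(B')\le e\,k_\tau(B).$$

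*Proof.* Set
$$\beta=1/\Lambda,\quad\zeta=\beta/15,\quad M_0=\lceil2\Lambda/\zeta\rceil,\quad M=4M_0+4,\quad R^2=8M^2\log(n^2/\zeta).$$
Let $\mathcal T$ consist of the sets $\{\hat t\le a/M\}$, where $a\in\{0,\dots,M\}$ and $\hat t$ is an average of $\lceil8M^2\Lambda\rceil$ indicators of members of $\mathcal H$.

Suppose $\rho(j_0,j_1)>R$ for some $j_0,j_1\in B$. Choose row $i$ with probability proportional to $(\vartheta_{ij_0}-\vartheta_{ij_1})^2$, and choose a threshold uniformly between these two values. Let $H\in\mathcal H$ be the side containing $j_1$. By Cauchy–Schwarz, $t(j)=\mathbb P(j\in H)$ satisfies $|t(j)-t(l)|\le\rho(j,l)/R$.

Hoeffding's inequality gives an average $\hat t$ of the stated form with $\|\hat t-t\|_\infty\le1/(4M)$, $\hat t(j_0)=0$ and $\hat t(j_1)=1$. Whenever $|\hat t(j)-\hat t(l)|>1/M$, the left side of (2) is then at most $\zeta/n^2$.

Let $\psi_A$ be the maximum-likelihood rule on $A\cap B$. Assign weights $w_j=\tau^{-1}\mathbb E[\mathbf 1_A(j)Q_j(\psi_A=j)]$, so that $w(B)=k_\tau(B)=:k_0$. Exchanging $j_0,j_1$ and replacing $\hat t$ by $1-\hat t$ if necessary, assume $w(B\cap\{\hat t<1/2\})\le k_0/2$.

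For any $B',B''\subseteq B$ and any $u$,
$$\max_{j\in A\cap B'}Q_j(u)\le Q_{\psi_A(u)}(u)\mathbf 1[\psi_A(u)\in B'']+\sum_{j\in A\cap B'}\sum_{l\in B\setminus B''}\min\{Q_j(u),Q_l(u)\}.$$
With $B_a=B\cap\{\hat t\le a/M\}$, this yields
$$k_\tau(B_a)\le w(B_{a+1})+\zeta,\qquad k_\tau(B\setminus B_a)\le k_0-w(B_{a-1})+\zeta.$$

In particular $w(B_1)\ge1/2$. Since $w(B_{2M_0+1})\le n/2$ and $(1+\zeta)^{M_0}>n$, some even $a\in[2,2M_0]$ has $w(B_{a+1})\le(1+\zeta)v$, where $v=w(B_{a-1})\in[1/2,k_0/2]$. Split $B$ at this $a$. Both parts are nonempty, and their values of $k_\tau$ satisfy
$$k'\le(1+3\zeta)v\le\tfrac23k_0,\qquad k''\le k_0-(1-2\zeta)v.$$
Because $(1+3\zeta)(2/3)^\beta\le(1+3\zeta)(1-\beta/3)\le1-2\zeta$, we obtain
$$(k')^{1+\beta}+(k'')^{1+\beta}\le k_0^{1+\beta}.$$
Repeat until all diameters are at most $R$, and use $k_0^\beta\le e$. ∎

### B. Regularization Within a Cell

Fix a cell with $N$ columns and diameter at most $R$. From now on $k(Q)$ and $k_\tau(Q)$ refer to this cell. Put $L=4R^2$ and $V(p)=p(1-p)$. Given a center $c\in(0,1)^m$, write
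$$z_{ij}=p_{ij}-c_i,\qquad\omega_i(z)=V(c_i)+|z|,\qquad a_i(z)=z^2/\omega_i(z),$$
and let $z_j$ be the $j$th column.

Let $U_i\sim{\rm Ber}(p)$ with $p=c_i+z$. The quantity $\mathbb E|U_i-c_i|=2V(c_i)+z(1-2c_i)$ is at least $\max\{V(c_i),|z|\}$. Hence
$$\tfrac12\omega_i(z)\le\mathbb E|U_i-c_i|\le2\omega_i(z).\tag{3}$$
For $0\le s\le1$, it follows that
$$V(c_i+sz)=s^2V(p)+s(1-s)\mathbb E|U_i-c_i|+(1-s)^2V(c_i)\ge\tfrac{1-s}2\,\omega_i(sz).\tag{4}$$

We identify functions on $\{0,1\}^m$ with their multilinear extensions. For multilinear $f$ and independent variables $Y_i$, orthogonality gives
$$\mathbb Ef(Y)^2=\sum_{S\subseteq[m]}\big(\partial_Sf(\mathbb EY)\big)^2\prod_{i\in S}{\rm Var}\,Y_i.\tag{5}$$

Set $D=\lceil12L+2\Lambda\rceil$ and $\theta=1/(8D^2)$. Call $(Q,c,h)$ *regular* if:

1. $Q$ is admissible and each row takes at most $J$ values, where $J\lesssim1$ is fixed in Lemma 2;
2. $\sum_ia_i(z_{ij})\le L$ for every $j$;
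3. $V(c_i+z)\ge\frac\theta4\omega_i(z)$ for every $z$ between $0$ and an entry $z_{ij}$;
4. $h(u)=G(c+(1-\theta)(u-c))$ for a multilinear $G$ with $|G|\le1$ on $\{0,1\}^m$.

Its *prediction vector* is $F_j=\mathbb E_jh(U)=h(c+z_j)$.

Under property 3, Pinsker's inequality and the bound ${\rm KL}\le\chi^2$ show that setting $z_{ij}=0$ for $i\in E$ changes $Q_j$ in $\ell_1$ by at most
$$\Big(\frac8\theta\sum_{i\in E}a_i(z_{ij})\Big)^{1/2}.\tag{6}$$

**Lemma 2 (Regularization).** Let $Q^0$ be admissible with diameter at most $R$, let $|G|\le1$, and fix signs $\sigma$. There is a regular triple with $k_\tau(Q)\le7k_\tau(Q^0)$ and
$$\Big|\sum_j\sigma_j\mathbb E_{Q_j^0}G\Big|\le2|\langle\sigma,F\rangle|+3.$$

*Proof.* Take any column $j_0$ as the center. Then $z_{ij}=\sin(\vartheta_{ij}-\vartheta_{ij_0})\sin(\vartheta_{ij}+\vartheta_{ij_0})$, and the square of the second factor is at most $2\mathbb E_j|U_i-c_i|$. By (3), property 2 holds. No later modification makes an entry larger in modulus than it was originally.

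*Shrinking.* Let $\phi(s)=\sum_j\sigma_jG(c+sz_j)$. For complex $|s|\le2$,
$$|c_i+sz|+|1-c_i-sz|\le1+\min\{4|z|,\,2z^2/V(c_i)\}\le1+8a_i(z).$$
Here we used the triangle inequality and $|x+w|\le x+{\rm Re}\,w+|w|^2/(2x)$ for $x>0$. Thus $|\phi|\le Ne^{8L}$ on this disc. The Taylor polynomial $P$ of degree $D$ is therefore within $1/4$ of $\phi$ on $[0,1]$.

Markov's polynomial inequality gives $|P(1)|\le2\max_{[0,1-2\theta]}|P|$. So $|\phi(1)|\le2|\phi(s^*)|+1$ for some $s^*\in[0,1-2\theta]$. Define $h$ by property 4 and multiply all entries $z_{ij}$ by $s^*/(1-\theta)\le1-\theta$. The signed sum of predictions is now $\phi(s^*)$.

Shrinking amounts to resampling randomly chosen output bits from the center, so it does not increase $k_\tau$. By (4), the new entries satisfy $V(c_i+z)\ge\frac\theta2\omega_i(z)$.

*Removing tiny entries.* In each row, set to zero all entries whose modulus is at most $\gamma_0=\theta/(8Ln^3)$ times the largest modulus in the row. Since $a_i(z)/|z|$ increases with $|z|$, the removed entries of a column have $\sum_ia_i\le\gamma_0nL$. By (6), each $Q_j$ changes by at most $1/n$. Both $k_\tau$ and the signed sum change by at most $1$.

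*Rounding.* Put $q=\Lambda+1$ and $\epsilon=\theta/(2qL)$. Round each nonzero entry without bias to an adjacent point of $\{\pm(1+\epsilon)^l:l\in\mathbb Z\}$. Use one uniform random threshold per row, independently across rows. The rounding is nondecreasing within a row and leaves at most $J=O(\epsilon^{-1}\log(1/\gamma_0))$ values, which gives property 1. Each rounded entry is at most $1-\theta/2$ times the original one in modulus, with the same sign, so (4) gives property 3.

Fix an outcome $\hat Q$ of the rounding and a column $j$. The likelihood ratio of rounded unit $i$ to the unrounded one is $1+\Delta_i$, where
$$\mathbb E_j\Delta_i=0,\qquad q|\Delta_i|\le1,\qquad\mathbb E_j\Delta_i^2\le2\epsilon^2a_i(z_{ij})/\theta.$$
Therefore $\mathbb E_j(\hat Q_j/Q_j)^q\le\exp(q^2\sum_i\mathbb E_j\Delta_i^2)\le e$, and $\hat Q_j(\hat Q_j>eQ_j)\le1/n$. Every outcome thus has $k_\tau(\hat Q)\le e(k_\tau(Q^0)+1)+1\le7k_\tau(Q^0)$.

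By multilinearity, rounding preserves the expected prediction vector. Choose an outcome that does not decrease the modulus of the signed sum. ∎

### C. Capacity Limits the Influence of the Units

For a regular triple, define $\iota_{ij}=\omega_i(z_{ij})\,\mathbb E_j(\partial_ih(U))^2$.

**Lemma 3 (Influence inequality).** We have $\sum_i\iota_{ij}\le4/\theta$ for every $j$, and
$$\sum_i\max_j\iota_{ij}\le4k(Q)/\theta.$$

*Proof.* Fix $u\in\{0,1\}^m$ and let $y=c+(1-\theta)(u-c)$. By (5), $\sum_iV(y_i)(\partial_iG(y))^2\le1$. By (4), $V(y_i)\ge\frac\theta2(1-\theta)|u_i-c_i|$. Hence, for every $u$,
$$\sum_i|u_i-c_i|(\partial_ih(u))^2\le2/\theta.$$
Since $\partial_ih$ does not depend on $u_i$, (3) gives
$$\iota_{ij}\le2\sum_uQ_j(u)|u_i-c_i|(\partial_ih(u))^2.$$
Summing over $i$ proves the first claim. For the second, first replace $Q_j(u)$ by $\max_lQ_l(u)$. ∎

### D. Clipping

Let $\bar a_i=N^{-1}\sum_ja_i(z_{ij})$, so that $\sum_i\bar a_i\le L$. Delete rows with $\bar a_i=0$ by substituting $c_i$ into $h$.

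For real $K\in[1,N]$, define $r_i(K)>0$ by $a_i(r_i(K))=K\bar a_i$. Clip the entries $z_{ij}$ to $[-r_i(K),r_i(K)]$, keeping $c$ and $h$. The result is regular; denote its encoder by $Q^K$ and its predictions by $F^K$. The set
$$W_i(K)=\{j:|z_{ij}|>r_i(K)\}$$
has at most $N/K$ elements.

**Lemma 4 (Clipping).** Clipping does not increase $k(B')$ for any set of columns $B'$. Moreover,
$$\|F-F^K\|_2\le4\sqrt{\frac{LN\,k(Q)}{\theta K}}.$$

*Proof.* Clip one row, changing its probabilities from $p_j$ to $\tilde p_j$. Fix the other outputs and let $w_j$ be their likelihoods. Their contribution to $k(B')$ after clipping is
$$\max_{j,l\in B'}\,[w_j\tilde p_j+w_l(1-\tilde p_l)].$$
If $\tilde p_j>\tilde p_l$, then $p_j\ge\tilde p_j$ and $p_l\le\tilde p_l$, so the term has not increased. Otherwise it is at most $\max\{w_j,w_l\}$, which a diagonal pair attains before clipping. This proves the first claim.

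For the second, note that $F^N=F$. Since $ra_i'(r)\ge a_i(r)$, we have $r_i'(K)\le r_i(K)/K$. For almost every $K$, Cauchy–Schwarz and Jensen's inequality give
$$\Big|\frac{dF_j^K}{dK}\Big|^2\le\frac1{K^2}\Big(\sum_{i:\,j\in W_i(K)}|z_{ij}^K|\,|\partial_ih(c+z_j^K)|\Big)^2\le\frac L{K^2}\sum_{i:\,j\in W_i(K)}\iota_{ij}^K.$$
Sum over $j$, and apply Lemma 3 to $Q^K$ together with the first claim. This gives $\|dF^K/dK\|_2^2\le4LNk(Q)/(\theta K^3)$. Integrate the square root from $K$ to $N$. ∎

### E. Sparsification

Associate with an encoder the matrix
$$\mathbf M(Q)_{ju}=Q_j(u)\Big/\sqrt{\textstyle\sum_lQ_l(u)},\qquad0/0=0.$$
Jensen's inequality shows that its operator norm is at most $1$. Also $\|\mathbf M(Q)\|_F^2\le k(Q)$.

**Lemma 5 (Sparsification).** Let $1\le K\le K'\le N$. There is a family $\mathcal M_{K'}$ of matrices of operator norm at most $1$, depending only on $\mathcal H$, the cell and $K'$, with $\log|\mathcal M_{K'}|\lesssim dK'$ and the following property. For every regular triple, some $\mathbf M\in\mathcal M_{K'}$ and some vector $v$ satisfy
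$$\|\mathbf M\|_F\le4\sqrt{k(Q)},\qquad\|v\|_2^2\le5N,\qquad\|F^K-\mathbf Mv\|_2\le5\sqrt{\frac{N\min\{k(Q),K\}}{K'}}.$$

*Proof.* In this proof $z_{ij}$, $\mathbb E_j$ and $\iota_{ij}$ refer to $Q^K$, while $\bar a_i$ keeps its value. Put $t_i=\max\{1,\theta/(4K'\bar a_i)\}$. For every $z$ between $0$ and an entry of row $i$,
$$(t_i-1)z^2\le\tfrac\theta4\omega_i(z)\le V(c_i+z).\tag{7}$$
Consider the quadratic
$$\tilde V_i(z)=\frac{V(c_i+(1-\theta)z)}{(1-\theta)^2}-(t_i-1)z^2.$$
By (3), the identity in (4), and (7),
$$\tilde V_i(z)\ge V(c_i+z)>0\tag{8}$$
for the same $z$. Its leading coefficient is $-t_i$. Thus $\tilde V_i(z)=t_i(z-\alpha_i)(\beta_i-z)$, with all entries of row $i$ in $(\alpha_i,\beta_i)$.

Replace unit $i$ by a binary unit $Y_i\in\{\alpha_i,\beta_i\}$ whose mean on input $j$ is $z_{ij}$. Keep it with probability $1/t_i$, independently across units. Set $\xi_i=t_i$ if it is kept and $\xi_i=0$ otherwise. The kept units form an encoder $Q^\xi$ with property 1. Use the decoder $h(c+\xi Y)$, with coordinatewise products. Its predictions are
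$$F_j^\xi=h(c+\xi z_j)=(\mathbf M(Q^\xi)v^\xi)_j,\qquad v_Y^\xi=h(c+\xi Y)\sqrt{\textstyle\sum_lQ_l^\xi(Y)}.$$
We bound four expectations over $\xi$.

*(i) Width.* The expected number of kept units is $\sum_i1/t_i\le4K'L/\theta$.

*(ii) Decoder norm.* On input $j$, the variable $\xi_iY_i$ has mean $z_{ij}$ and variance $\tilde V_i(z_{ij})+(t_i-1)z_{ij}^2$. So $c_i+(1-\theta)\xi_iY_i$ has the same first two moments as ${\rm Ber}(c_i+(1-\theta)z_{ij})$. By (5) and $|G|\le1$, the decoder has second moment at most $1$. Hence $\mathbb E\|v^\xi\|_2^2\le N$.

*(iii) Error.* By multilinearity, $\mathbb EF^\xi=F^K$. Apply (5) and bound all but one of the variances in each term by (7). This gives
$${\rm Var}\,F_j^\xi\le\sum_i(t_i-1)z_{ij}^2\,\mathbb E_j(\partial_ih)^2\le\frac\theta{4K'}\sum_i\frac{a_i(z_{ij})}{\bar a_i}\,\iota_{ij}.$$
The ratios $a_i(z_{ij})/\bar a_i$ are at most $K$, and their sum over $j$ is at most $N$. The two parts of Lemma 3 give
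$$\mathbb E\|F^\xi-F^K\|_2^2\le N\min\{k(Q),K\}/K'.$$

*(iv) Frobenius norm.* Replace the units one at a time. Fix the outputs of the other units, with likelihoods $w_j$, and put $\bar z=\sum_jw_jz_{ij}/\sum_jw_j$. With the old unit $i$, their contribution to $\|\mathbf M\|_F^2$ is
$$\frac1{\sum_lw_l}\sum_jw_j^2\Big[1+\frac{(z_{ij}-\bar z)^2}{V(c_i+\bar z)}\Big].$$
With the new unit, averaged over $\xi_i$, the same formula holds with $\tilde V_i(\bar z)$ in the inner denominator. By (8) it is no larger. Thus $\mathbb E\|\mathbf M(Q^\xi)\|_F^2\le k(Q^K)\le k(Q)$.

By Markov's inequality, some $\xi$ meets all four bounds within a factor $5$. Its width is at most $\bar m=\lceil20K'L/\theta\rceil$. Round its firing probabilities down to multiples of $1/(18N^2\bar m)$, obtaining $Q'$. Let $\mathcal M_{K'}$ consist of the matrices of all encoders on this grid that have property 1 and at most $\bar m$ rows. A row is specified by $J$ values and $J$ members of $\mathcal H$, so $\log|\mathcal M_{K'}|\lesssim dK'$.

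Finally, the map $(y_j)_j\mapsto(y_j^2/\|y\|_2)_j$ is $3$-Lipschitz. Applying it to the square roots of the likelihoods gives
$$\|\mathbf M(Q')-\mathbf M(Q^\xi)\|_F\le3\Big(\sum_j\|Q_j'-Q_j^\xi\|_1\Big)^{1/2}\le N^{-1/2}.$$
The lemma follows with $\mathbf M=\mathbf M(Q')$ and $v=v^\xi$. ∎

### F. Chaining and Conclusion

Let $\mathcal V_b$ be the set of prediction vectors of regular triples on the cell with $k(Q)\le b$. Apply Lemmas 4 and 5 with $K'=K$. By Sudakov's inequality, each ellipsoid $\{\mathbf Mv:\|v\|_2^2\le5N\}$ with $\|\mathbf M\|_F\le4\sqrt b$ has a cover of radius $\sqrt{Nb/K}$ and log-cardinality $O(K)$. Hence $\mathcal V_b$ has a cover of radius $\lesssim\sqrt{Nb/K}$ and log-cardinality $\lesssim dK$.

Telescope through these covers for $K=1,2,4,\dots\le N$, starting from zero. By the maximal inequality, each level contributes $\lesssim\sqrt{Nb/K}\sqrt{dK}$. The last remainder has $\ell_1$ norm $\lesssim\sqrt{Nb}$. Therefore
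$$\mathbb E\sup_{F\in\mathcal V_b}|\langle\sigma,F\rangle|\lesssim\sqrt{dNb}.\tag{9}$$
By Lemma 2, the same estimate holds for all admissible encoders on the cell with diameter at most $R$ and $k(Q)\le b$, and all decoders bounded by $1$.

Now take an encoder counted in $\Phi_1(b)$, and apply Lemma 1 to each nonempty $B_y$. This gives at most $eb$ cells $B$, with integer budgets $b_B=\lceil k(B)\rceil$ summing to at most $2eb$. The logarithm of the number of possible partitions and budgets is $\lesssim db$.

For each fixed choice, let $Z$ be the sum over cells of the corresponding suprema. By (9) and Cauchy–Schwarz,
$$\mathbb EZ\lesssim\sum_B\sqrt{d|B|b_B}\lesssim\sqrt{dnb}.$$
Changing one sign changes $Z$ by at most $2$, so $Z-\mathbb EZ$ is sub-Gaussian with variance proxy $n$. Maximizing over all choices therefore adds $\lesssim\sqrt{ndb}$. This proves (1) and Theorem 1. ∎

## VI. Summary and Further Observations

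For a layer of conditionally independent randomized units, the number of distinguishable samples plays the role of the width. The worst-case gap is of order $\sqrt{d\,e^{\mathcal C_e}/n}$ up to logarithms, however the encoder and decoder are trained. This establishes, for trained encoders, the link between distinguishability and generalization put forward in [5].

Three limitations remain. The power of $\log n$ is large and has not been optimized, so the bounds describe scaling and are not numerical certificates. The capacity must be measured at a layer whose units are conditionally independent given the input, with the noise also present at test time. Finally, the exact Shannon rate, between $\lambda$ and $\sqrt{\lambda\log(e/\lambda)}$, is left open.

## Appendix A: Proof of Theorem 2

We need a clipping bound whose capacity term carries no logarithmic factor.

**Lemma 6.** Every regular triple satisfies
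$$\|F-F^K\|_1\le4\sqrt{Nk_\tau(Q)}+6N\epsilon_0,\qquad\epsilon_0=\sqrt{8L\tau N/(\theta K)}.$$

*Proof.* Let $A$ be the random subset of the cell. For each $j\in A$, set $z_{ij}=0$ whenever another member of $A$ belongs to $W_i(K)$. Call the resulting law $Q_j^\circ$. Given $j\in A$, each row is affected with probability at most $\tau N/K$. By (6), the conditional expectation of $\|Q_j-Q_j^\circ\|_1$ is at most $\epsilon_0$.

Define $Q_j^\bullet$ by setting to zero every row with $W_i(K)\cap A\ne\emptyset$. Then $Q_j^\circ=Q_j^\bullet\Gamma_j$, where the likelihood ratio $\Gamma_j$ depends only on rows with $W_i(K)\cap A=\{j\}$. These sets of rows are disjoint. Under the center's law, the $\Gamma_j$ are therefore independent with mean one.

Fix signs $s_j$. Symmetrization, conditionally on the outputs of the untouched rows, gives
$$\Big\|\sum_{j\in A}s_j(Q_j^\circ-Q_j^\bullet)\Big\|_1\le2\,\mathbb E_\sigma\Big\|\sum_{j\in A}\sigma_jQ_j^\circ\Big\|_1.$$
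Also
$$\mathbb E_\sigma\Big\|\sum_{j\in A}\sigma_jQ_j\Big\|_1\le\sum_u\Big(\sum_{j\in A}Q_j(u)^2\Big)^{1/2}\le\sqrt{|A|k(A)}.$$
Combining these estimates,
$$\tau^{-1}\mathbb E_A\Big\|\sum_{j\in A}s_j(Q_j-Q_j^\bullet)\Big\|_1\le2\sqrt{Nk_\tau(Q)}+3N\epsilon_0.$$

Repeat the argument for $Q^K$ with the same sets $W_i(K)$. It produces the same $Q_j^\bullet$ for $j\in A$, and $k_\tau(Q^K)\le k_\tau(Q)$ by Lemma 4. Add the two bounds, use $|h|\le1$, and take $s_j$ to be the sign of $F_j-F_j^K$. ∎

Now set $\tau=(nd)^{-1/2}$ and $\gamma=(\tau d)^{1/6}=(d/n)^{1/12}$.

*Large cells.* For a cell of size $N\ge1/\tau$, take $K=\tau N/\gamma^2$ and $K'=\tau N/\gamma^4=N\gamma^2/d$. Then $1\le K\le K'\le N$. Suppose $k_\tau(Q)\le b$.

By Lemmas 5 and 6, $F$ is within $\ell_1$ distance $4\sqrt{Nb}+C\Lambda^CN\gamma$ of a vector $\mathbf Mv$. Gaussian comparison and concentration bound the expected supremum of $|\langle\sigma,\mathbf Mv\rangle|$ by
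$$C\sqrt N\Big(\sqrt b+\sqrt{\log|\mathcal M_{K'}|}\Big).$$
Since $dK'=N\gamma^2$, Lemma 2 shows that the cell contributes at most $C\sqrt{Nb}+C\Lambda^CN\gamma$ in expectation.

*Assembly.* Apply Lemma 1 to each label class of an encoder counted in $\Phi_\tau(b)$. A cell with $|B|<1/\tau$ has
$$k_\tau(B)\ge(1-e^{-\tau|B|})/\tau\ge|B|/2.$$
The small cells thus contain at most $2eb$ points, each contributing at most $1$. With $\lambda'=\min\{1,b/n\}$, their union has $\exp(O(n\lambda'\log(e/\lambda')))$ possible values.

There are at most $\tau n$ large cells. Given the union of the small cells, they are determined by the splits that have a large cell on each side. There are fewer than $\tau n$ such splits. These splits and the integer budgets have log-cardinality $\lesssim\tau nd\le n\gamma^2$. The maximal argument at the end of Section V gives
$$\Phi_\tau(b)\le Cn\sqrt{\lambda'\log(e/\lambda')}+C\Lambda^Cn\gamma.\tag{10}$$

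*Passing to information.* Put $\bar Q=n^{-1}\sum_jQ_j$ and $M=(n/d)^{1/4}$. We have
$$Q_j\le M\bar Q/|\mathcal Y|+Q_j\mathbf 1[\,|\mathcal Y|Q_j>M\bar Q\,].$$
The negative part of $\log(Q_j/\bar Q)$ has $Q_j$-expectation at most $1$. Markov's inequality therefore gives
$$\sum_yk_\tau(B_y)\le\frac nM+n\,\frac{\mathcal I(\hat P_X;Q)+\log(e|\mathcal Y|)}{\log M}\le8n\,\frac{\mathcal I(\hat P_X;Q)+\log(e|\mathcal Y|)}{\log(n/d)}.$$
By concavity, the expected empirical information on a fresh sample is at most $\mathcal I(P_X;Q)$. Theorem 2 follows from (10) and Lemma 7. ∎

## Appendix B: Proof of Proposition 1

(a) Choose distinct unit vectors $v_1,\dots,v_s\in\mathbb R^2$, and let $e_1,\dots,e_q$ be the standard basis of $\mathbb R^q$. Give each point $(v_a,e_l)$ mass $\beta/(sq)$ and a uniform label in $\{\pm1\}$. Give the origin the remaining mass and label $-1$.

Let $s_{al}$ be a majority training label at $(v_a,e_l)$, with ties broken arbitrarily. Unit $a$ has weights $(Mv_a,s_{a1},\dots,s_{aq})$ and bias $-M$. For large $M$, it fires exactly on the points $(v_a,e_l)$ with $s_{al}=1$. Predict $1$ if some unit fires.

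At most one unit fires on any input. This gives the capacity bound, and bounding the entropy of $U$ gives the information bounds.

Let $Z$ be the sum of the training labels at one point $(v_a,e_l)$, and put $\mu=n\beta/(sq)$. Then $\mathbb EZ^2=\mu$ and $\mathbb EZ^4\le\mu+3\mu^2$. Hölder's inequality gives $\mathbb E|Z|\ge\mu/\sqrt{1+3\mu}$. The true error is $\beta/2$, while the expected training error is $\beta/2-sq\,\mathbb E|Z|/(2n)$. This proves (a).

(b) Let $X$ be uniform on $2n^2$ points of a circle, with a constant label. Each point can be isolated by a halfspace.

First, use one unit for every point outside the training set, and incur loss $1$ exactly when some unit fires. Then $\kappa(\mathcal S_n,Q)=1$.

Second, use one unit for every training point, and incur loss $1$ exactly when none fires. Then $\bar\kappa_n(Q)\le1+n^2/(2n^2)\le2$.

In both cases the training loss is zero and the true loss is at least $1/2$. ∎

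The supports are finite, so logistic units with large weights approximate every quantity in these examples arbitrarily well.

## Appendix C: Auxiliary Results

We use the following standard facts; see [22] for the probabilistic ones.

- *Markov's polynomial inequality.* If $P$ has degree at most $D$, then $\max_{[0,1]}|P'|\le2D^2\max_{[0,1]}|P|$.
- *Maximal inequality.* The expected maximum of $M$ centered sub-Gaussian variables with variance proxy $v$ is at most $\sqrt{2v\log M}$.
- *Sudakov's inequality.* For standard Gaussian $Z$, a set $T$ has a Euclidean cover of radius $r$ and log-cardinality at most $C(\mathbb E\sup_{t\in T}\langle Z,t\rangle)^2/r^2$.
- *Gaussian comparison and concentration.* We have $\mathbb E\sup_T\langle\sigma,t\rangle\le\sqrt{\pi/2}\,\mathbb E\sup_T\langle Z,t\rangle$. A centered $1$-Lipschitz function of $Z$ is sub-Gaussian with variance proxy $1$.

**Lemma 7 (Symmetrization with a data-dependent budget).** Fix $\tau$ and write $\kappa_\tau(\mathcal S,Q)=\sum_yk_\tau(B_y)$. Suppose $\Phi_\tau(b)\le\Phi(b)$ on every sample of size $n$. With probability at least $1-\delta$, every $(Q,\ell)$ satisfies
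$$\mathcal E_{\rm gap}\le\frac{2\Phi(b_Q)}n+\frac{1+\sqrt{2\log(10n/\delta)}}{\sqrt n},\qquad b_Q=\big\lceil\kappa_\tau(\mathcal S_n,Q)+4\,\mathbb E\kappa_\tau(\mathcal S_n',Q)\big\rceil.$$

*Proof.* Fix an integer $b\le5n$, and suppose some pair with $b_Q=b$ violates the bound. Draw a fresh sample $\mathcal S_n'$. By Markov's and Chebyshev's inequalities, with probability at least $1/2$ its value of $\kappa_\tau$ is at most four times the mean and its empirical risk is within $n^{-1/2}$ of the true risk.

On that event, subadditivity gives $\kappa_\tau\le b$ on the pooled sample. The total losses on the two samples also differ by more than $2\Phi(b)+\sqrt{2n\log(10n/\delta)}$.

The constraint on the pooled sample is unchanged by swapping corresponding points of the two samples. Under independent random swaps, the supremum of the loss difference over the constrained class has mean at most $2\Phi(b)$, by monotonicity of $\kappa_\tau$. One swap changes it by at most $2$. McDiarmid's inequality bounds the probability of the stated difference by $\delta/(10n)$.

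A violation with budget $b$ therefore has probability at most $\delta/(5n)$. Sum over $b$. ∎
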